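# Sharp finite-radius factors for transport subspaces in Wasserstein DRO

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well a common transport subspace can be chosen in polynomial time when the objective is the robust value lost at a finite radius. The spectral rule of Betz, Daßer and Roesel has the factor $2/(1+\rho)$ and an additive curvature remainder, where $\rho$ measures how much of each gradient lies in a prescribed base. Let $\kappa$ bound curvature times radius, relative to the gradient norm. For every fixed budget and $\kappa<1$, we remove the remainder and lower the factor to $\big(1-\frac{(\kappa-\rho)_+^2}{2\kappa(1-\rho)}\big)^{-1}$, up to an arbitrarily small relative error. This factor equals one for $\kappa\le\rho$. For $\rho<\kappa<1$ it is NP-hard to improve, and for $\kappa>1$ every constant factor is NP-hard. Convex quadratic losses with nonsingular nominal covariance admit an approximation scheme at every radius. When the budget is part of the input, the optimal factor is $1/(1-\kappa)$.

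*Keywords:* Distributionally robust optimization, Wasserstein distance, subspace approximation, convex relaxation, hardness of approximation

## 1. Introduction

For candidate losses $\ell_1,\dots,\ell_N$ with weights $\omega_i>0$, a finitely supported nominal law $Q_0$, and a space $V\subseteq L^2(Q_0)$ of displacement fields, consider

$$
\Delta_i(V)=\sup_{W_2(Q,Q_0)\le\varepsilon}\mathbb E_Q\ell_i-\max_{v\in V,\ \|v\|\le\varepsilon}\mathbb E_{Q_0}\ell_i(z+v(z)),\qquad
\Delta_\varepsilon(V)=\sum_i\omega_i\Delta_i(V). \tag{1}
$$

A base $S$ containing the translations and a budget $m\ge1$ are given. A space is *admissible* if $V=S\oplus W$ with $W\subseteq S^\perp$ and $\dim W\le m$. Write $\Delta^*$ for the infimum of $\Delta_\varepsilon$ over admissible spaces. Betz, Daßer and Roesel [1, Theorem 6] construct a spectral space $V_m$ with

$$
\Delta_\varepsilon(V_m)\le\alpha\Delta^*+(1+\alpha)\overline M\varepsilon^2,\qquad \alpha=\frac2{1+\rho}. \tag{2}
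$$

Here $\overline M$ is the weighted sum of the gradient Lipschitz constants, and $S$ retains at least the fraction $\rho$ of the norm of every gradient. The factor is sharp for their rule, which does not settle what other algorithms can achieve. They also report that the remainder prevents (2) from certifying a factor near $\alpha$ in their experiments.

This paper gives guarantees without a remainder and proves them optimal. Let $\kappa$ bound the ratio of curvature times radius to gradient norm, as specified in Definition 1. Our main result is that, for a fixed budget and $\kappa<1$, the threshold of polynomial-time approximation is

$$
\Gamma(\rho,\kappa)=\left(1-\frac{(\kappa-\rho)_+^2}{2\kappa(1-\rho)}\right)^{-1}. \tag{3}
$$

Thus the true gap can be minimized to any fixed relative accuracy while $\kappa\le\rho$. Beyond that point $\Gamma$ increases, stays strictly below $\alpha$, and tends to $\alpha$ as $\kappa\uparrow1$. For $\kappa>1$, no constant factor is possible unless P = NP. Convex quadratic losses with nonsingular nominal covariance escape both barriers. If the budget grows with the input, the threshold becomes $1/(1-\kappa)$ for every $\rho<1$.

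First-order expansions of Wasserstein worst-case values appear in [2] and, under transport restrictions, in [3]. The closest finite-radius work is by Zhu, Wu and Xie [4], who treat one decision and shared row and column spaces. They bound the excluded risk by the missed energy of the worst-case response, obtain a constant factor by spectral truncation, and evaluate a given support through a curvature-corrected concave program. We use the same correction, which is also familiar from trust-region problems [5], and inequality (7) below is the analogue of their Theorem 4.1. Our contribution is the sharp relative error of this correction, its minimization over common spaces, and the matching lower bounds. Approximation schemes for subspaces of fixed dimension are known for costs that depend on Euclidean distance [6, 7], but the gaps in (1) are not of that form. Adding gradient directions is an idea from greedy low-rank optimization [8], where the output may exceed the target rank. All spaces returned here respect the budget.

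## 2. Worst-case fields and a convex relaxation

Evaluating $\Delta_i(V)$ requires a nonconcave maximization. This section replaces it by a convex program and bounds the resulting error by $\Gamma$. Section 3 then optimizes the relaxed value over $V$.

Let $Q_0=\sum_{j=1}^kq_j\delta_{z_j}$ on $\mathbb R^d$ have covariance $\Sigma_0$. Fields carry the inner product $\langle u,v\rangle=\sum_jq_ju_j^\top v_j$. We write $\mathbb B$ for the ball of fields of radius $\varepsilon>0$ and $P_V$ for orthogonal projection. Let $\Phi_i$ be the supremum in (1), and put

$$
F_i(v)=\sum_jq_j\ell_i(z_j+v_j),\qquad g_i=\nabla F_i(0),\qquad \sigma_i=\|g_i\|,\qquad\beta_i=\|P_Sg_i\|.
$$

A function $f$ has *curvature in* $[\mu,M]$ if $f-\frac\mu2\|\cdot\|^2$ and $\frac M2\|\cdot\|^2-f$ are convex. Each $\ell_i$, and hence $F_i$, has curvature in a given interval $[\mu_i,M_i]$ containing zero. Set $L_i=M_i-\mu_i$. An $M_i$-Lipschitz gradient, as assumed in [1], allows $L_i=2M_i$ in general and $L_i=M_i$ for a convex loss. Constant losses have zero gap and are discarded.

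**Definition 1** (Instance classes and relaxed gaps)**.** For $0\le\rho<1$ and $\kappa>0$, the class $\mathcal C(\rho,\kappa)$ consists of the instances with $\beta_i\ge\rho\sigma_i$ and $L_i\varepsilon\le\kappa\sigma_i$ for all $i$. Define

$$
\begin{aligned}
G_i(v)&=F_i(v)+\tfrac{\mu_i}2(\varepsilon^2-\|v\|^2),&
H_i(v)&=\Phi_i-G_i(v)-\tfrac{L_i}2(\varepsilon^2-\|v\|^2),\\
\underline\Delta_i(V)&=\min_{v\in V\cap\mathbb B}H_i(v),&
\underline\Delta(V)&=\sum_i\omega_i\underline\Delta_i(V).
\end{aligned}\tag{4}
$$

Candidate $i$ is *$\chi$-regular* if there are a field $v_i^*$ and a number $\nu_i>L_i$ with

$$\|v_i^*\|=\varepsilon,\qquad\nabla G_i(v_i^*)=\nu_iv_i^*,\qquad \nu_i/(\nu_i-L_i)\le\chi.$$

Both $G_i$ and $H_i$ have curvature in $[0,L_i]$, so their gradients are $L_i$-Lipschitz. On $\mathbb B$ we have $H_i\le\Phi_i-F_i$. On its boundary, equality holds and $G_i=F_i$. In particular $\underline\Delta_i\le\Delta_i$.

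**Proposition 2** (Worst-case fields)**.** *In $\mathcal C(\rho,\kappa)$ with $\kappa<1$, every candidate is $(1-\kappa)^{-1}$-regular. If $\Sigma_0\succeq s^2I$ with $s>0$, every convex quadratic loss is $(1+\varepsilon/s)$-regular, with $\mu_i=0$ and $M_i$ the norm of its Hessian.*

*For a $\chi$-regular candidate, $F_i(v_i^*)=\Phi_i$, and the function*

$$R_i(v)=H_i(v)-\tfrac{\nu_i-L_i}2(\varepsilon^2-\|v\|^2)$$

*has curvature in $[\nu_i-L_i,\nu_i]$ and minimum zero at $v_i^*$. With $p_i=\nu_iv_i^*$, every $u\in\mathbb B$ and $V\supseteq S$ satisfy*

$$\nu_i\|u-v_i^*\|^2\le2\chi H_i(u),\qquad\|\nabla R_i(u)\|^2\le2\nu_iH_i(u), \tag{5}$$

$$\sqrt{\underline\Delta_i(V)}\le\sqrt{H_i(u)}+\sqrt{\nu_i}\,\operatorname{dist}(u,V), \tag{6}$$

$$\chi^{-1}\varepsilon(\|p_i\|-\|P_Vp_i\|)\le\Delta_i(V)\le\varepsilon(\|p_i\|-\|P_Vp_i\|). \tag{7}$$

*Proof.* Drop the index. In $\mathcal C(\rho,\kappa)$ we have $\sigma>0$, since $\sigma=0$ would force $L=0$ and a constant loss. The map $v\mapsto\operatorname{proj}_{\mathbb B}(\varepsilon\nabla G(v)/\sigma)$ is a $\kappa$-contraction. Its fixed point satisfies $\nabla G(v^*)=\nu v^*$ with $\nu\ge\sigma/\varepsilon>L$, and $\nu=\sigma/\varepsilon$ if $\|v^*\|<\varepsilon$. The map $v\mapsto\nu v-\nabla G(v)$ is the gradient of a function with curvature in $[\nu-L,\nu]$. Comparing its values at $0$ and $v^*$ gives

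$$\sigma\le\nu\|v^*\|. \tag{8}$$

This excludes $\|v^*\|<\varepsilon$, and $L/\nu\le\kappa$ proves the first claim.

Let a convex quadratic loss have Hessian $A$. If $A=0$, take $v^*=\varepsilon g/\sigma$. Otherwise a unit leading eigenvector $e$ gives $\sum_jq_j(e^\top g_j)^2\ge L^2e^\top\Sigma_0e\ge L^2s^2$. For $\nu>L$, the field $((\nu I-A)^{-1}g_j)_j$ thus has norm at least $Ls/(\nu-L)$, and it tends to zero as $\nu\to\infty$. Its norm equals $\varepsilon$ for some $\nu\ge L+Ls/\varepsilon$, which proves the second claim.

For a regular candidate, $\lambda=\nu+\mu>M\ge0$. Each function $u\mapsto\ell(z_j+u)-\frac\lambda2\|u\|_2^2$ is concave and stationary at $v_j^*$. Every coupling $(Z,Y)$ with $Z\sim Q_0$ and $\mathbb E\|Y-Z\|_2^2\le\varepsilon^2$ therefore satisfies

$$\mathbb E\ell(Y)\le F(v^*)+\tfrac\lambda2(\mathbb E\|Y-Z\|_2^2-\varepsilon^2)\le F(v^*).$$

Hence $\Phi=F(v^*)$, and the stated properties of $R$ follow from its definition. A nonnegative function with $\nu$-Lipschitz gradient obeys $\|\nabla R\|^2\le2\nu R$. Together with strong convexity and $R\le H$ on $\mathbb B$, this gives (5). It also shows that $\sqrt R$ is $\sqrt{\nu/2}$-Lipschitz.

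Choose $u'\in V$ of norm $\|u\|$ in the direction of $P_Vu$, or in any direction if $P_Vu=0$. Then

$$\|u-u'\|^2=2\|u\|(\|u\|-\|P_Vu\|)\le2\operatorname{dist}(u,V)^2.$$

Since $H-R$ has the same nonnegative value at $u$ and $u'$, we obtain (6). For $u=v^*$, the bound $\Delta_i(V)\le R(u')\le\frac\nu2\|u'-v^*\|^2$ is the upper bound in (7). The lower bound follows by minimizing

$$H(v)\ge\tfrac{\nu-L}2(\|v-v^*\|^2+\varepsilon^2-\|v\|^2)=(\nu-L)(\varepsilon^2-\langle v,v^*\rangle)$$

over $V\cap\mathbb B$. □

By (5), $v_i^*$ is the unique minimizer of $H_i$ on $\mathbb B$. One convex program, in which $\Phi_i$ is an irrelevant constant, therefore yields $v_i^*$, $\nu_i$ and $\Phi_i$.

**Proposition 3** (Relative error of the relaxation)**.** *In $\mathcal C(\rho,\kappa)$ with $\kappa<1$, every $V\supseteq S$ satisfies*

$$\underline\Delta_i(V)\le\Delta_i(V)\le\Gamma(\rho,\kappa)\,\underline\Delta_i(V). \tag{9}$$

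*For the quadratic losses of Proposition 2, $\underline\Delta_i(V)=\Delta_i(V)$ at every radius.*

*Proof.* The two gaps agree whenever $H$ has a minimizer over $V\cap\mathbb B$ of norm $\varepsilon$. This is so if $H$ is affine along some direction of $V$, because an interior minimizer can then be moved to the boundary. The observation covers $L=0$. It also covers quadratic losses, by translation along a leading eigenvector of the Hessian.

In the remaining case, $L>0$ and a minimizer has the form $u=x\bar u$ with $\bar u\in V$, $\|\bar u\|=\varepsilon$ and $0\le x<1$. Stationarity gives $P_V\nabla H(u)=0$, that is, $P_V\nabla G(u)=Lu$. Since $\nabla H(0)=-g$,

$$\rho\sigma\le\|P_Vg\|\le L\|u\|\le\kappa\sigma x,$$

so $x\ge\rho/\kappa$. Three applications of the convexity of $G$ give

$$
G(\bar u)\ge G(u)+L\varepsilon^2x(1-x),\qquad
G(0)\ge G(u)-L\varepsilon^2x^2,\qquad
\Phi\ge G(\varepsilon g/\sigma)\ge G(0)+\varepsilon\sigma.
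$$

The first inequality yields $\Delta_i(V)\le H(u)+\frac12L\varepsilon^2(1-x)^2$. The other two yield $H(u)\ge\varepsilon\sigma-\frac12L\varepsilon^2(1+x^2)>0$. Using $L\varepsilon\le\kappa\sigma$,

$$
\frac{\Delta_i(V)}{\underline\Delta_i(V)}\le1+\frac{\kappa(1-x)^2}{2-\kappa(1+x^2)}=\left(1-\frac{\kappa(1-x)^2}{2(1-\kappa x)}\right)^{-1}.
$$

Both $1-x$ and $(1-x)/(1-\kappa x)$ decrease in $x$. The right side is thus at most its value at $x=\rho/\kappa$, which is $\Gamma(\rho,\kappa)$. □

## 3. From the relaxation to a common space

The relaxed gap is easy to evaluate, but its minimization over spaces is still nonconvex. We solve this problem by a search of bounded depth. The search first enlarges a trial space by gradient directions and then returns to the budget $m$.

*Computational conventions.* Our algorithms use real arithmetic and evaluations of losses and gradients. Eigenproblems and convex programs are treated as polynomial-time steps and solved exactly. We do not track rounding errors. The hardness results concern rational instances and spaces returned by rational bases. Their reductions leave a constant additive margin, so they also apply to algorithms with a sufficiently small numerical error.

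We use the following theorem of Deshpande, Rademacher, Vempala and Wang [9]. Any finite family of vectors has at most $m$ members whose span gives a sum of squared distances at most $m+1$ times the minimum over $m$-dimensional spaces.

**Proposition 4** (Minimizing the relaxed gap)**.** *Let all candidates be $\chi$-regular and let $0<\eta\le1$. A deterministic algorithm solves $(2N)^{\operatorname{poly}(m,\chi,1/\eta)}$ convex programs and returns an admissible $V$ with $\underline\Delta(V)\le(1+\eta)\tau$, where $\tau$ is the minimum of $\underline\Delta$ over admissible spaces.*

*Proof.* By (6) and compactness, the minimum is attained at some $S\oplus W^\circ$. Let $v_i^\circ$ be the corresponding minimizers in (4). Weighted PCA finds a space $E_0\subseteq S^\perp$ of dimension at most $m$ minimizing

$$r=\sum_i\omega_i\nu_i\operatorname{dist}(v_i^*,S\oplus E_0)^2.$$

Inequality (6) at $u=v_i^*$, the optimality of $E_0$, and (5) give

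$$\tau\le r\le\sum_i\omega_i\nu_i\|v_i^\circ-v_i^*\|^2\le2\chi\tau. \tag{10}$$

If $r=0$, return $S\oplus E_0$. Otherwise put $\xi=\eta/4$.

*The search.* Build a tree of spaces $E\subseteq S^\perp$ with root $E_0$ and depth $T=\lceil32m\chi/\xi^2\rceil$. At a node $E$, write $P=P_{S\oplus E}$. For each $i$, cover the ball in $E$ with center $P_Ev_i^*$ and squared radius $2\chi r/(\omega_i\nu_i)$ by grid cubes of squared diameter

$$\frac{\xi^2r}{2\chi(m+1)N\omega_i\nu_i}.$$

For every cube $K$ for which the program is feasible, compute

$$u_{i,K}\in\arg\min\{H_i(u):u\in(S\oplus E)\cap\mathbb B,\ P_Eu\in K\}.$$

The children of $E$ are the spaces $E+\mathbb R(I-P)\nabla H_i(u_{i,K})$. At each node, record all spaces spanned by $S$ and at most $m$ of the fields $u_{i,K}$. Return the recorded space with the smallest $\underline\Delta$.

Every node has dimension at most $m+T$. It uses at most $\big(O(\chi\sqrt{mN(m+T)}/\xi)\big)^{m+T}$ cubes per candidate, which gives the stated count.

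*Progress along a branch.* Fix a node. By (10), one of the cubes for $i$ contains $P_Ev_i^\circ$. Let $u_i$ be its minimizer, and put

$$\tau'=\sum_i\omega_iH_i(u_i),\qquad y_i=(I-P)\nabla H_i(u_i),\qquad e_i=(I-P)v_i^\circ.$$

The field $Pv_i^\circ$ is feasible for this cube, so $\langle\nabla H_i(u_i),Pv_i^\circ-u_i\rangle\ge0$. Convexity then gives

$$H_i(v_i^\circ)\ge H_i(u_i)+\langle y_i,e_i\rangle. \tag{11}$$

In orthonormal coordinates, let $Y$ and $Z$ have columns $\sqrt{\omega_i/\nu_i}\,y_i$ and $\sqrt{\omega_i\nu_i}\,e_i$. Since $Pu_i=u_i$, we have $y_i=(I-P)\nabla R_i(u_i)$, and (5) gives $\|Y\|_F^2\le2\tau'$. All $e_i$ lie in $(I-P)W^\circ$, so $\operatorname{rank}Z\le m$. Summing (11),

$$\tau'-\tau\le|\operatorname{tr}(Z^\top Y)|\le\sqrt m\,\|Z^\top Y\|_F.$$

Suppose $\tau'>(1+\xi)\tau$. Then $\tau'-\tau$ exceeds both $\xi\tau$ and $\xi\tau'/2$, and hence

$$\|Z^\top Y\|_F^2/\|Y\|_F^2\ge\xi^2\tau/(4m).$$

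Some nonzero $y_i$ therefore has $\|Z^\top y_i\|^2/\|y_i\|^2\ge\xi^2\tau/(4m)$. Passing to the child $E+\mathbb Ry_i$ lowers $\|Z\|_F^2$ by at least this amount. At the root, (10) and the triangle inequality give $\|Z\|_F^2\le8\chi\tau$. Thus some node of depth at most $T$ has $\tau'\le(1+\xi)\tau$.

*Return to the budget.* At this node, $P_Eu_i$ shares a cube with $P_Ev_i^\circ\in P_EW^\circ$. By the choice of diameters and (10),

$$\sum_i\omega_i\nu_i\operatorname{dist}(P_Eu_i,P_EW^\circ)^2\le\xi^2\tau/(m+1).$$

The theorem of [9], applied to the vectors $\sqrt{\omega_i\nu_i}\,P_Eu_i$, gives a recorded space $V$ with $\sum_i\omega_i\nu_i\operatorname{dist}(u_i,V)^2\le\xi^2\tau$. By (6) and Minkowski's inequality,

$$\underline\Delta(V)\le(\sqrt{1+\xi}+\xi)^2\tau\le(1+\eta)\tau.\qquad\square$$

## 4. A sharp factor for a fixed budget

Propositions 3 and 4 give the factor $\Gamma$. To show that it is optimal, we hide a direction of positive curvature at one observation, so that finding it amounts to finding a thin direction of a polytope.

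Call a polytope $K=-K\subset\mathbb R^n$ *thin* if some unit vector $\theta$ satisfies $|\theta^\top y|\le1$ on $K$. Call it *$r$-thick* if it contains the centered Euclidean ball of radius $r$. Constant-factor hardness of the width is due to Brieden [10]. We derive the form that we need.

**Lemma 5** (Thin and thick polytopes)**.** *For every constant $r>1$, it is NP-hard to distinguish thin from $r$-thick polytopes given as convex hulls of rational points.*

*Proof.* Let $\mathsf a$ be the independence number of a cubic graph. For some rational constant $c>1$, it is NP-hard to distinguish $\mathsf a\ge ca$ from $\mathsf a\le a$, given the graph and $a>0$ [11].

The polytope $\{t\ge0:t_u+t_v\le1\text{ for all edges }uv\}$ has half-integral vertices [12]. At a vertex, the nodes of value one, together with at least a quarter of the nodes of value $1/2$, form an independent set. Hence the maximum of $\|t\|_2^2$ over this polytope is $\mathsf a$.

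Put $\|x\|_{(0)}=|x|$ on $\mathbb R$. For a vector with one block per node, define recursively

$$\|x\|_{(l)}=\max_{uv}\big(\|x_u\|_{(l-1)}+\|x_v\|_{(l-1)}\big).$$

By induction, the maximum of $\|x\|_2^2$ subject to $\|x\|_{(l)}\le1$ is $\mathsf a^l$. For fixed even $l$, the function $(ca)^{l/2}\|\cdot\|_{(l)}$ is a maximum of polynomially many rational linear forms. It is therefore the support function of an explicit symmetric polytope. Its minimum on the unit sphere is $(ca/\mathsf a)^{l/2}$, which is at most one in the first case and at least $c^{l/2}$ in the second. Choose $l$ with $c^{l/2}\ge r$. □

**Theorem 6** (Sharp finite-radius approximation)**.** *Fix $m\ge1$, $0\le\rho<1$ and $\kappa>0$, and consider the class $\mathcal C(\rho,\kappa)$.*

*(a) If $\kappa<1$, then for every fixed $\eta\in(0,1]$ a deterministic polynomial-time algorithm returns an admissible $V$ and the number $\underline\Delta(V)$ with*

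$$\frac{\underline\Delta(V)}{1+\eta}\le\Delta^*\le\Delta_\varepsilon(V)\le\Gamma(\rho,\kappa)\,\underline\Delta(V)\le(1+\eta)\,\Gamma(\rho,\kappa)\,\Delta^*. \tag{12}$$

*(b) If $\rho<\kappa<1$, it is NP-hard to find an admissible $V$ with $\Delta_\varepsilon(V)\le\gamma\Delta^*$, for every constant $1\le\gamma<\Gamma(\rho,\kappa)$.*

*(c) If $\kappa>1$, this is NP-hard for every constant $\gamma\ge1$.*

*Parts (b) and (c) hold for convex piecewise quadratic losses when the base consists of the translations.*

*Proof.* Part (a) follows from Propositions 2–4 and $\tau\le\Delta^*$.

For (b), choose positive rationals $b,h,c$ with $b^2+h^2=1$, $\rho<b<c<\kappa$ and $\Gamma(b,c)>\gamma$. For (c), require $\rho<b<1<c<\kappa$ instead. Let $D$ be a large integer constant. The constants in $O(\cdot)$ below depend only on $m$ and $\kappa$. Take $K\subset\mathbb R^n$ from Lemma 5 with $r=2mD$, and put $N=D^2-1$, $T=nD^3$ and $\varepsilon=1$.

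*The instance.* Use coordinates $(s,x,y_0,y)\in\mathbb R\times\mathbb R^N\times\mathbb R\times\mathbb R^n$. Let $Q_0$ be uniform on $z_0=0$ and $z_j=(0,Te_j,T,0)$, $j=1,\dots,N$. Define the polytope

$$\mathcal K=\operatorname{conv}\Big(\big([-D,D]\times K\big)\cup\big([T-D,T+D]\times\{y:\|y\|_1\le nD\}\big)\Big)$$

and, with weights $1/N$, the losses

$$\ell_i=bs+\frac{hD}{2T}x_i^2+\frac c2\operatorname{dist}\big((y_0,y),\mathcal K\big)^2.$$

Their values and gradients are computable by convex quadratic programming. The three terms use separate variables, so the curvature lies in $[0,c]$ for large $D$. Let $\mathbf e$ be the unit translation in $s$. Let $f_i$ be the unit field that moves only $z_i$, by $D$ in the coordinate $x_i$. Then $g_i=b\mathbf e+hf_i$, $\sigma_i=1$ and $\beta_i\ge b$. The instance thus belongs to $\mathcal C(\rho,\kappa)$.

A field $v\in\mathbb B$ moves each atom by at most $D$, so only $z_0$ can activate the distance term. If $d_0(v)$ is that distance at $z_0+v_0$, then

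$$F_i(v)-F_i(0)=\langle g_i,v\rangle+\frac{c\,d_0(v)^2}{2D^2}+O(D^{-2}). \tag{13}$$

For $a\ge0$, put

$$\psi(a)=\max_{0\le t\le1}\Big\{at+\frac c2(1-t^2)\Big\}=a+\frac{(c-a)_+^2}{2c}.$$

Consider a feasible coupling that spends squared cost $t^2$ on the coordinates $(s,x)$. It gains at most $t+O(D^{-2})$ from the first two terms of $\ell_i$. It gains at most $\frac c2(1-t^2)$ from the third, since the distance vanishes at all atoms. Together with the field $g_i$, this shows

$$1\le\Phi_i-F_i(0)\le\psi(1)+O(D^{-2}). \tag{14}$$

*A test for the returned space.* For $V=S\oplus W$, the $y$-components at $z_0$ of the fields in $W$ form a space $Y\subseteq\mathbb R^n$ of dimension at most $m$. Compute a rational orthogonal basis of $Y$ with lengths in $[1,2]$. Say that $V$ *passes* if $mD$ times each basis vector lies in $K$. This can be checked by linear programming. If $K$ is thick, every space passes.

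If $V$ passes, then $K$ contains the ball of radius $D$ in $Y$. A field $v\in V\cap\mathbb B$ is the sum of a translation of length at most one and a field in $W\cap\mathbb B$. Hence $d_0(v)\le1$, and

$$\max_{V\cap\mathbb B}F_i-F_i(0)\le\|P_Vg_i\|+O(D^{-2}). \tag{15}$$

It remains to show that, when $K$ is thin, no space with $\Delta_\varepsilon(V)\le\gamma\Delta^*$ passes.

*The thin case.* Let $\theta$ be a thin direction. Both sets generating $\mathcal K$ lie in the halfspace $\theta^\top y\le1+nD(y_0+D)/T$. It follows that $\operatorname{dist}((0,t\theta),\mathcal K)\ge t-3$ for $0\le t\le D$. Let $w$ be the unit field that moves only $z_0$, by $D\theta$ in $y$.

For (b), insert the fields $t\mathbf e+\sqrt{1-t^2}\,w\in S+\mathbb Rw$ into (13). Since $\psi(1)=1$, (14) gives

$$\Delta^*\le1-\psi(b)+O(1/D).$$

On the other hand, $\|P_Vg_i\|\le b+\|P_Sf_i\|+\|P_Wf_i\|$. Here $\|P_Sf_i\|=1/D$, and orthonormality of the $f_i$ gives $N^{-1}\sum_i\|P_Wf_i\|\le\sqrt{m/N}$. By (14) and (15), every passing space has

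$$\Delta_\varepsilon(V)\ge1-b-O(1/D).$$

Since $(1-b)/(1-\psi(b))=\Gamma(b,c)>\gamma$, a large $D$ proves (b).

For (c), keep only the candidate $\ell_1$, with weight one. For the best $t$, the field $v=tg_1+\sqrt{1-t^2}\,w$ gains at least $\psi(1)-O(1/D)$ in (13). The space $S+\mathbb Rv$ and (14) give $\Delta^*=O(1/D)$. By (15), every passing space loses at least $\psi(1)-1-O(1/D)$. Since $\psi(1)>1$, a large $D$ proves (c). □

Unless P = NP, the class $\mathcal C(\rho,\kappa)$ therefore has an approximation scheme for fixed budgets exactly when $\kappa\le\rho$. The construction uses curvature that differs between observations. A quadratic loss has the same Hessian everywhere, and translations already reach its direction of largest curvature.

**Corollary 7** (Quadratic losses at every radius)**.** *Let the losses be convex quadratic and let $\Sigma_0\succeq s^2I$ with $s>0$. For every $\varepsilon>0$ and $\eta\in(0,1]$, an admissible $V$ with*

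$$\Delta_\varepsilon(V)\le(1+\eta)\Delta^*$$

*can be computed from $(2N)^{\operatorname{poly}(m,\,1+\varepsilon/s,\,1/\eta)}$ convex programs.*

*Proof.* Apply Proposition 4 with $\chi=1+\varepsilon/s$ and use the equality in Proposition 3. □

## 5. A sharp factor for growing budgets

The exponent in Proposition 4 depends on $m$. When the budget is part of the input, we minimize the upper bound in (7) instead. The auxiliary result below does this to any fixed accuracy. Its first case rounds a convex relaxation of the projectors, as in [13]. Its second case uses an energy increment in the spirit of weak regularity [14].

**Proposition 8** (Projection prices)**.** *For arbitrary fields $p_1,\dots,p_N$, put $\delta_p(V)=\sum_i\omega_i(\|p_i\|-\|P_Vp_i\|)$. For every fixed $\eta>0$, a randomized algorithm, polynomial also in $m$, returns with probability at least $1/2$ an admissible $V$ with $\delta_p(V)\le(1+\eta)\inf\delta_p$.*

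*Proof.* Discard zero fields, and put $w_i=\omega_i\|p_i\|$ and $a_i=(I-P_S)p_i/\|p_i\|$. Identify the span of the $a_i$ with $\mathbb R^n$. If $m\ge n$, add this span. Otherwise we may assume $W\subset\mathbb R^n$ and $\dim W=m$, since projecting $W$ into the span does not increase its distance to any $a_i$.

For $0\preceq A\preceq I$, define

$$t_i(A)=a_i^\top Aa_i,\qquad\phi(t)=1-\sqrt{1-t},\qquad J(A)=\sum_iw_i\phi(t_i(A)),\qquad C=\sum_iw_ia_ia_i^\top.$$

Then $\delta_p(V)=J(\Pi)$, where $\Pi$ projects onto $W^\perp$. The identity $\phi=t/2+\phi^2/2$ gives $J(A)=\frac12\operatorname{tr}(CA)+\Psi(A)$ with $\Psi(A)=\frac12\sum_iw_i\phi(t_i(A))^2$. From $\phi(t)\le t$ and $|\phi(t)-\phi(t')|\le|t-t'|^{1/2}$ we obtain

$$\Psi(A)-\Psi(A')\le\sum_iw_it_i(A)\,|t_i(A)-t_i(A')|^{1/2}\le\operatorname{tr}(CA)\,\|A-A'\|_{\rm op}^{1/2}. \tag{16}$$

Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $C$, and let $\Pi_0$ project onto the last $n-m$ eigenvectors. Scale the weights so that $\operatorname{tr}(C\Pi_0)=1$. Since $t/2\le\phi(t)\le t$, the optimum $J^*$ lies in $[1/2,1]$, and $J(A)\le J^*$ implies $\operatorname{tr}(CA)\le2$.

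Let $\xi\le1/3$ be the reciprocal of an integer. We construct a random projector of rank $n-m$ with expected value at most $J^*+O(\sqrt\xi)$, with an absolute implied constant. Markov's inequality for $J-J^*$ then proves the claim, with $\xi$ of order $\eta^2$.

*Case 1: $\lambda_{m+1}\le\xi^4$.* Minimize the convex function $J$ over $0\preceq Y\preceq I$ with $\operatorname{tr}Y=n-m$. Keep the eigenvectors and the trace of the minimizer, and let each eigenvalue vary in an interval $[j\xi,(j+1)\xi]\subseteq[0,1]$ containing it. Take a vertex of this polytope that minimizes $\operatorname{tr}(CY)$. At most one of its eigenvalues is not a multiple of $\xi$, and we round that one down. By (16), the resulting matrix $Y'$ satisfies

$$J(Y')\le J^*+O(\sqrt\xi),\qquad\operatorname{tr}(CY')\le2,\qquad n-m-1\le\operatorname{tr}Y'\le n-m.$$

Let $n_j$ be the multiplicity of the eigenvalue $j\xi$, and put $k_j=\lfloor j\xi n_j\rfloor$. In every eigenspace with $k_j\ge\xi^{-2}$, independently choose a uniform random subspace of dimension $k_j$. Let $\Pi_1$ project onto their sum. Then $\mathbb E\Pi_1\preceq Y'$, and the rank deficit $e=n-m-\operatorname{rank}\Pi_1$ lies in $[0,1+\xi^{-3}]$.

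The squared projection of a unit vector of the $j$th eigenspace has a beta law with mean $k_j/n_j$ and variance at most $2k_j/n_j^2$. Independence gives $\operatorname{Var}t_i(\Pi_1)\le2\xi^2(\mathbb Et_i(\Pi_1))^2$. By (16) and Cauchy–Schwarz,

$$\mathbb EJ(\Pi_1)\le J(\mathbb E\Pi_1)+O(\sqrt\xi)\le J^*+O(\sqrt\xi).$$

The space $\ker\Pi_1\cap\operatorname{range}\Pi_0$ has dimension at least $e$. Adding $e$ orthonormal directions from it gives a projector $\Pi_2\succeq\Pi_1$ of rank $n-m$ with $\operatorname{tr}C(\Pi_2-\Pi_1)\le e\lambda_{m+1}\le2\xi$. Again by (16) and Cauchy–Schwarz, $\Psi(\Pi_2)-\Psi(\Pi_1)\le(2\xi\operatorname{tr}C\Pi_2)^{1/2}$. This has expectation $O(\sqrt\xi)$, so $\Pi_2$ is as required.

*Case 2: $\lambda_{m+1}>\xi^4$.* We show that it suffices to change $\Pi_0$ inside a computable random space of bounded dimension.

*Step 1: bounded spectrum.* Let $\Pi^*$ be optimal, and let $P$ project onto the eigenvectors of $C$ with eigenvalue above $\xi^{-2}$. Then $\operatorname{tr}(P\Pi^*)\le2\xi^2$. The projector $\Pi_1$ onto the range of $(I-P)\Pi^*$ has the same rank as $\Pi^*$, and

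$$\|\Pi_1-\Pi^*\|_{\rm op}\le\sqrt2\,\xi,\qquad\Pi_1\preceq(1-2\xi^2)^{-1}(I-P)\Pi^*(I-P).$$

Hence $\operatorname{tr}(C\Pi_1)\le3$ and $J(\Pi_1)\le J^*+O(\sqrt\xi)$. We place the range of $P$ in $W$ and delete these coordinates. This leaves $\Pi_0$ unchanged and gives $\|C\|_{\rm op}\le\xi^{-2}$.

*Step 2: bounded rank.* In principal vectors, the range of $\Pi_1$ has an orthonormal basis $\cos\theta_j\,y_j+\sin\theta_j\,x_j$. Here the $y_j$ form an orthonormal basis of $\operatorname{range}\Pi_0$, and the $x_j$ with $\theta_j\ne0$ are orthonormal in $\ker\Pi_0$. We have $x_j^\top Cy_j=0$ and $x_j^\top Cx_j\ge\lambda_{m+1}\ge y_j^\top Cy_j$. Thus at most $3\xi^{-6}$ angles satisfy $\sin\theta_j>\xi$.

Setting the other angles to zero moves $\Pi_1$ by at most $\xi$ in operator norm and does not increase $\operatorname{tr}(C\Pi_1)$. We obtain a projector $\Pi=\Pi_0+Z$ with

$$\operatorname{rank}Z\le l:=6\xi^{-6},\qquad\|Z\|_{\rm op}\le1,\qquad\operatorname{tr}(C\Pi)\le3,\qquad J(\Pi)\le J^*+O(\sqrt\xi).$$

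*Step 3: a chain of spaces.* Group the eigenvectors of $C$ into at most $l\xi^{-3}+2$ blocks. Each block lies in the range or the kernel of $\Pi_0$, and its eigenvalues differ by at most $\xi/l$. Every orthogonal $U$ preserving the blocks satisfies

$$U\Pi U^\top=\Pi_0+UZU^\top,\qquad|\operatorname{tr}C(U\Pi U^\top-\Pi)|\le\xi. \tag{17}$$

Put $\Lambda=1+l\xi^{-2}$, $\zeta=(\xi/\Lambda)^2$ and $D=l/\zeta^2$. To *complete* a space, replace it by the sum of its projections onto the blocks, and then add every block in which the remaining codimension is below $D$. Let $E_0$ be the completion of $\{0\}$. Given $E_j$ with projector $P_j$, put

$$C_j=\sum_iw_i\big(t_i(\Pi_0)+\|P_ja_i\|^2\big)a_ia_i^\top.$$

Let $E_{j+1}$ be the completion of the span of $E_j$ and the eigenvectors of $C_j$ with eigenvalue above $1/D$. Since $\operatorname{tr}C_j\le1+\xi^{-2}\dim E_j$, the dimensions of $E_0,\dots,E_D$ are bounded in terms of $\xi$ alone. The construction does not use $Z$.

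For $Z_j=P_jZP_j$, the increments $Z_{j+1}-Z_j$ are orthogonal in the Frobenius inner product, and $\|Z\|_F^2\le l$. Fix $j<D$ with $\|Z_{j+1}-Z_j\|_F\le\zeta$, and put

$$A=\Pi_0+Z_j=(I-P_j)\Pi_0+P_j\Pi P_j.$$

Then $0\preceq A\preceq I$, $A\preceq\Pi_0+P_j$ and $\operatorname{tr}(CA)\le\Lambda$. With $d_i=\|Z(I-P_{j+1})a_i\|$,

$$|t_i(A)-t_i(\Pi)|\le\zeta+2d_i,\qquad\sum_iw_it_i(A)d_i^2\le\|Z\|_F^2\,\|(I-P_{j+1})C_j(I-P_{j+1})\|_{\rm op}\le\zeta^2.$$

Hölder's inequality in (16) gives

$$\Psi(A)-\Psi(\Pi)\le\Lambda\sqrt\zeta+\sqrt2\,\Lambda^{3/4}\sqrt\zeta\le3\xi. \tag{18}$$

*Step 4: random rotation.* Let $U$ fix $E_j$ and act by independent Haar orthogonal maps on the complements of $E_j$ in the blocks. Put $\Pi'=U\Pi U^\top$ and write $U^\top a_i=P_ja_i+b_i$. Every nonzero complement has dimension at least $D$, so $\mathbb Eb_ib_i^\top\preceq I/D$ and

$$\mathbb E|t_i(\Pi')-t_i(A)|\le2\,\mathbb E\|Zb_i\|\le2\zeta.$$

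A linear form in $U^\top a_i$ is a constant plus independent coordinates of uniform points on spheres. Its fourth moment is therefore at most three times its squared second moment. As $t_i(\Pi')$ is a sum of squares of such forms, Minkowski's inequality gives $\mathbb Et_i(\Pi')^2\le3(\mathbb Et_i(\Pi'))^2$. Now (16) yields

$$\mathbb E\Psi(\Pi')-\Psi(A)\le\sqrt{6\zeta}\;\mathbb E\operatorname{tr}(C\Pi')=O(\xi).$$

With (17) and (18), we conclude that $\mathbb EJ(\Pi')\le J^*+O(\sqrt\xi)$.

*Step 5: enumeration.* For each $j<D$, the algorithm enlarges $E_j$ to $E_j^+$ by an independent uniform $l$-dimensional subspace of every nonzero complement. It considers the projectors of the required rank that agree with $\Pi_0$ on $(E_j^+)^\perp$, and enumerates a net of them with operator-norm mesh $\xi^3/\dim E_j^+$. The size of the net is bounded in terms of $\xi$ alone. The best projector over all $j$ is returned.

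For the index fixed in Step 3, choose in each nonzero complement an $l$-dimensional space containing the projection of $\operatorname{range}Z$. The images of these spaces under $U$ are independent and uniform. We may thus couple $E_j^+$ and $U$ so that $E_j^+$ contains the range of $UZU^\top$. Then $\Pi'$ is among the projectors considered, and by (16) a net point has value at most $J(\Pi')+O(\xi)$. □

Repeating the algorithm and keeping the smallest price makes the failure probability exponentially small.

**Theorem 9** (Sharp factor for arbitrary budgets)**.** *Fix $0\le\rho<1$, $0<\kappa<1$ and $\eta>0$, and let $m$ be part of the input. On $\mathcal C(\rho,\kappa)$, a randomized polynomial-time algorithm returns with high probability an admissible $V$ with*

$$\Delta_\varepsilon(V)\le\frac{1+\eta}{1-\kappa}\,\Delta^*. \tag{19}$$

*Every constant factor $1\le\gamma<1/(1-\kappa)$ is NP-hard, even for convex piecewise quadratic losses and the translation base.*

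*Proof.* For (19), apply Proposition 8 to $p_i=\nu_iv_i^*$ and use (7).

For the lower bound, choose a rational $c\in(0,\kappa)$ with $\gamma(1-c)<1$ and a large integer constant $D$. Take the polytope of Lemma 5 for $r=D^2$ and scale it by $1/D$. The resulting $K\subset\mathbb R^n$ either satisfies $|\theta^\top y|\le1/D$ for a unit vector $\theta$, or contains the ball of radius $D$. Put

$$T=D(n+1),\qquad b=T-\tfrac1{4D},\qquad\varepsilon=T+\tfrac1{4D},\qquad m=n,$$

so that $\varepsilon^2=b^2+n+1$.

In coordinates $z=(s,y_0,y)\in\mathbb R^{n+2}$, let $Q_0$ be uniform on $z_\pm=\pm(0,T,0)$. Index the candidates by a four-wise independent family of unbiased sign vectors $a\in\{\pm1\}^n$. Such a family can be constructed in polynomial time [15]. The weights are uniform, and $\mathbb E$ now denotes the average over $a$. Set $\ell_a(z)=bs+\psi_a(z)$, where

$$\psi_a(z)=\frac{(y_0+a^\top y)^2}{2(T+n+1)}+\frac c2\operatorname{dist}\Big(y-\frac{y_0}{T+1}a,\ K\Big)^2.$$

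The curvature lies in $[0,c+2/D]$. The field $v^*_\pm=(b,\pm1,\pm a)$ has norm $\varepsilon$ and satisfies $\nabla F_a(v^*)=v^*$, so each candidate is regular with $\nu_a=1$. The argument for (8) gives $b\le\beta_a\le\sigma_a\le\varepsilon$. For large $D$, the instance belongs to $\mathcal C(\rho,\kappa)$.

The argument of the distance vanishes at $z_\pm+v^*_\pm$. Expanding there gives

$$R_a(v)=\tfrac12\sum_\pm\varphi_a(v^*_\pm-v_\pm),\qquad\varphi_a(z)=\tfrac12\|z\|_2^2-\psi_a(z).$$

The function $\varphi_a$ is even, smooth and strongly convex. For admissible $V$, the differences $(v_+-v_-)/2$ with $v\in V$ form a space $Y\subset\mathbb R^{n+2}$ of dimension at most $n$. Convexity, evenness and $R_a\le H_a$ on $\mathbb B$ give

$$\Theta(V):=\mathbb E\min_{u\in Y}\varphi_a\big((0,1,a)-u\big)\le\Delta_\varepsilon(V).$$

The number $\Theta(V)$ is computable to any fixed accuracy in polynomial time.

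Suppose $K$ is thick. There is a unit vector $(0,\vartheta_0,\vartheta)$ orthogonal to $Y$. For $X=\vartheta_0+a^\top\vartheta$ we have $\mathbb EX^2=1$, $\mathbb EX^4\le3$, and $\|(0,1,a)-u\|_2\ge|X|$ for $u\in Y$. If $\|z\|_2\le D/2$, the distance term vanishes and $\varphi_a(z)\ge\frac12(1-1/D)\|z\|_2^2$. Since $\varphi_a$ is nondecreasing along rays, every admissible $V$ has

$$\Theta(V)\ge\tfrac12(1-1/D)\,\mathbb E\min\{X^2,D^2/4\}\ge\tfrac12(1-1/D)(1-3/D^2).$$

Suppose instead that $K$ has the thin direction $\theta$. Let $W$ consist of the fields $\pm(0,u_0,u)$ with $u\perp\theta$, a space of dimension $n$. With $X=a^\top\theta$, the field

$$v_\pm=\big(\sqrt{b^2+X^2},\ \pm1,\ \pm(a-X\theta)\big)$$

lies in $S\oplus W$ and has norm $\varepsilon$. Therefore

$$\Delta^*\le\mathbb ER_a(v)\le\mathbb E\Big[\frac{X^2}2+\frac{X^4}{8b^2}-\frac c2(|X|-1/D)_+^2\Big]\le\frac{1-c}2+O(1/D).$$

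For a space attaining the factor $\gamma$ and large $D$, the value $\Theta(V)$ separates the two cases. □

The randomized algorithm thus cannot be improved unless NP ⊆ BPP. For the quadratic losses of Corollary 7, the same algorithm gives the factor $(1+\eta)(1+\varepsilon/s)$ at every radius and budget.

## 6. Comparison with the spectral rule

The remainder in (2) cannot be removed by a finer analysis of $V_m$. Let $Q_0$ be uniform on $\{-1,1\}^2$, and take the translation base, $m=1$, and the single loss $\frac12z_1^2+z_2^2$. The spectral rule adds the gradient field $(z_1,2z_2)$. By Proposition 2, the worst-case field is

$$v^*=\Big(\frac{z_1}{\nu-1},\ \frac{2z_2}{\nu-2}\Big),\qquad\nu>2.$$

It is centered and not parallel to the gradient. Inequality (7) gives $\Delta_\varepsilon(V_1)>0=\Delta^*$ at every positive radius. The spectral rule therefore has no finite multiplicative factor, however small $\kappa$ is.

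Without a bound on $\kappa$, Theorem 6(c) excludes a purely multiplicative guarantee. The additive guarantee can still be improved on all instances.

**Corollary 10** (Unrestricted radius)**.** *Suppose only that the gradients are Lipschitz. For every budget and fixed $\eta>0$, a randomized polynomial-time algorithm returns with high probability one admissible $V$ that satisfies (2) at all radii with $1+\eta$ in place of $\alpha$.*

*Proof.* Apply Proposition 8 to $p_i=g_i$. By [1, Proposition 4], $|\Delta_\varepsilon(V')-\varepsilon\delta_g(V')|\le\overline M\varepsilon^2$ for every space $V'$. Hence

$$\Delta_\varepsilon(V)\le(1+\eta)\,\varepsilon\inf\delta_g+\overline M\varepsilon^2\le(1+\eta)\Delta^*+(2+\eta)\overline M\varepsilon^2.\qquad\square$$

## 7. Conclusions

For a fixed budget, two thresholds govern the choice of a transport subspace. Up to $\kappa=\rho$, the base makes the convex relaxation exact and the lost robust value has an approximation scheme. Between $\rho$ and one, the best polynomial-time factor is the relaxation error $\Gamma(\rho,\kappa)$, whose limit is the factor $2/(1+\rho)$ of [1]. Beyond one, every constant factor is NP-hard. For growing budgets, the optimal factor is $1/(1-\kappa)$.

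The exact fixed-budget factor at $\kappa=1$ remains open. Our lower bounds use piecewise quadratic losses, and we do not claim that the factor $1+\varepsilon/s$ is optimal for quadratic losses with growing budgets. Both algorithms enumerate large sets, so they establish which factors are attainable without competing with one eigendecomposition in speed.
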